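# Clustering the Hypercube One Row at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aichholzer showed that a complete linkage tree of $n$ binary strings of length $d$ can be built in $O(d^2n^2)$ time and linear space, and gave the same bounds for minimizing the radius of a cluster about one of its members. We prove both results without his generic framework and its lemmas. Complete linkage is $d$ rounds of first-fit packing. Radius clustering is one pass through the $dn$ balls centered at input points, and never tests a pair of clusters. In both cases the time bound is a count of rows of the distance matrix.

Since the rows are requested in a predictable order, fast matrix multiplication lowers the time to $O(d^{1.81}n^2)$. We also give short proofs of his bounds for average linkage, for sums of distances, and for divisive clustering by diameter.

## 1 Introduction and Notation

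This paper concerns the hierarchical clustering of binary strings when the distance matrix is too large to store. The central result of Aichholzer's report [1] is that complete linkage then needs only $O(d^2n^2)$ time (Theorem 2 there). It is derived from a generic algorithm, GHC1, whose other application is clustering by radius (Theorem 5 there). We prove these two results in Sections 2.1 and 2.2, each from a single invariant. The later sections give a faster version and treat other results of [1]; the two main proofs do not depend on them.

We keep one idea of [1]: dissimilarities are integers of size at most $d$, so their possible values can be treated in turn. No result of [1] is used.

Let $V^d=\{0,1\}^d$, and let $d_H(x,y)$ be the Hamming distance. The input is a set $P\subseteq V^d$ of $n$ distinct points, so $\log_2 n\le d$. For a nonempty set $C\subseteq P$ put
$$\operatorname{diam}(C)=\max_{x,y\in C}d_H(x,y),\qquad \operatorname{rad}(C)=\min_{c\in C}\ \max_{y\in C}d_H(c,y).$$
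A point $c$ attaining the minimum is a *kernel* of $C$. We write $B(c,t)=\{y\in P: d_H(c,y)\le t\}$. The *row* of $x\in P$ is the list of its distances to all points of $P$.

The model is that of [1]. Indices and counters occupy a constant number of words and are handled in constant time. One distance costs $O(d)$ time, so one row costs $O(dn)$. Linear space means $O(dn)$. Except in Section 2.3, we use only $O(n)$ words besides the input, which is linear even when counted in bits. The assumption $n>d$ made in [1] is also needed only in Section 2.3.

## 2 Agglomerative Hierarchical Clustering

An agglomerative method begins with $n$ singletons and merges two clusters at a time until one is left. Call a merge *optimal* if no pair of clusters present at that moment has a union of smaller dissimilarity. The task is to list $n-1$ successive optimal merges. As usual, ties may be broken in any way [1, 12].

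We store with each point a label from $\{1,\dots,n\}$ naming its cluster. Listing a cluster or carrying out a merge then takes $O(n)$ time, and all merges together take $O(n^2)$.

### 2.1 Complete Linkage Clustering

For complete linkage (C-link) the dissimilarity is the diameter. The standard fast method is the nearest neighbour chain. It finds merges out of order, so one has to prove that they can be rearranged into optimal ones; see Müllner [12]. Its quadratic time bound uses a stored distance matrix. A practical version with linear memory is given in [15], and $O(n\log n)$ time is possible for the $L_1$-metric in fixed dimension [11].

Figure 1 shows our algorithm. Each round is the familiar first-fit colouring of a graph, in which two clusters are adjacent if they contain points more than $t$ apart. The relation between C-link and graph colouring is classical [9].

> 1. Begin with the $n$ singletons.
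> 2. **FOR** $t=1$ **TO** $d$ **DO**
>    - (a) List the current clusters as $A_1,\dots,A_k$, and provide $k$ empty bins.
>    - (b) **FOR** $i=1$ **TO** $k$ **DO**: put $A_i$ into the first bin that holds no point at distance more than $t$ from a point of $A_i$. If this bin already holds a cluster, merge $A_i$ with it.

Figure 1: Complete linkage by first fit.

**Lemma 1** *All merges in Figure 1 are optimal. After round $t$, every cluster has diameter at most $t$, and the union of any two clusters has diameter more than $t$.*

**Proof.** The second statement holds for $t=0$, since the points are distinct. Assume it for $t-1$. Each merge in round $t$ joins two sets of diameter at most $t$ with no distance above $t$ between them, so its result has diameter at most $t$. Any two clusters present during the round contain two different sets $A_i$, so their union has diameter at least $t$. Hence each merge is optimal. Finally, of any two nonempty bins, the later one holds a set that the earlier one refused, so their union has diameter more than $t$. □

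In particular, one cluster remains after round $d$.

To place $A_i$, compute the rows of its points one after another, and cross out the bin of every already placed point found at distance more than $t$. Then take the first bin not crossed out. A round thus computes $n$ rows and does $O(n)$ further work per row. There are $dn$ rows in all, each costing $O(dn)$, and only one is kept at a time. We have proved the main theorem.

**Theorem 1** *For any $n$ points of $V^d$, a C-link tree can be found in $O(d^2n^2)$ time with $O(n)$ words besides the input, and hence in $O(dn)$ space.*

Figure 1 is essentially GHC1 with its two inner loops exchanged. In GHC1 a cluster grows while it scans a changing list. Here the set being placed stays fixed and is merged at most once. The proof also does without three ingredients of [1]: the axioms for dissimilarity functions, the summation over pairs of clusters (Lemma 2 there), and the argument on the history of the tree that locates a diametral pair (Lemma 3 there).

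The same proof applies to any dissimilarity $\delta$ with values in $\{0,\dots,d\}$ that never decreases when points are added, provided $\delta(A\cup A')$ can be found in $O(d|A||A'|)$ time for current clusters $A,A'$. Start at $t=0$, and let a bin holding $A'$ accept $A_i$ if $\delta(A_i\cup A')\le t$. Placing $A_i$ again costs $O(d|A_i|n)$.

### 2.2 Minimizing the Radius of a Cluster

Now let the dissimilarity be $\operatorname{rad}$. This method is known today as minimax linkage [2, 5]. Adding points can lower the radius, by supplying a better kernel. For this reason [1] proves by induction on the tree that no inversions occur, maintains for each point its largest distance within its cluster, and restarts the scan of GHC1 after every merge.

All three steps disappear if we run through the possible kernels instead of the pairs of clusters; see Figure 2. The reason is that a cluster which sticks out of a fixed ball still does so after it has grown.

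> 1. Begin with the $n$ singletons.
> 2. **FOR** $t=1$ **TO** $d$, and **FOR** each $c\in P$, **DO**
>    - **IF** the cluster of $c$ lies inside $B(c,t)$, **THEN** merge into it, one at a time, all other clusters that lie inside $B(c,t)$.

Figure 2: Radius clustering by sweeping balls.

**Lemma 2** *All merges in Figure 2 are optimal.*

**Proof.** A merge made for $c$ in round $t$ gives a subset of $B(c,t)$ that contains $c$, so its radius is at most $t$. Suppose that at this moment two different clusters $A,A'$ have $\operatorname{rad}(A\cup A')=s<t$, with kernel $c'$. Since the points are distinct, $s\ge1$. When $c'$ was treated in round $s$, the set $A\cup A'$ was a union of clusters, all inside $B(c',s)$, and one of them contained $c'$. That step merged them all, so $A$ and $A'$ cannot be different clusters now. □

The first step of round $d$ merges everything that is left. The proof also shows that a merge made for $c$ in round $t$ has radius exactly $t$ and kernel $c$. So the kernels come for free, and the tree has no inversions.

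To treat $c$, compute its row and cross out the label of every point at distance more than $t$. The remaining labels in use are those of the clusters inside $B(c,t)$. Once more there are $dn$ rows, with $O(n)$ further work for each.

**Theorem 2** *For any $n$ points of $V^d$, a cluster tree for the dissimilarity $\operatorname{rad}$, with a kernel for each of its clusters, can be found in $O(d^2n^2)$ time with $O(n)$ words besides the input.*

Avoiding restarts also closes a gap in the analysis of [1]. A restart is charged $O(dn)$ time there, although a single test of clusters $A,A'$ computes $|A||A'|$ distances. The following example shows that the difference matters.

Let $x$ range over the $m=\binom k2$ strings of length $k$ with exactly two ones. List the zero string of length $d=k+3$, then all strings $x111$, then all strings $x000$. Nothing merges in round 1. In round 2 the cluster of the zero string absorbs the strings $x000$ one by one, and before each merge it is tested in vain against all $m$ strings $x111$. As written, GHC1 therefore computes $\Omega(n^3)$ distances, whereas the claimed bound allows $O(dn^2)=O(n^{5/2})$. Theorem 2 shows that the result stated in [1] is nevertheless true.

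### 2.3 Computing the Rows in Blocks

It is well known that Hamming distances can be obtained by matrix multiplication [3, 10]: if bits are written as $\pm1$, then $\langle x,y\rangle=d-2d_H(x,y)$. Strassen's algorithm [14] multiplies two $d\times d$ matrices with $O(d^{\log_2 7})=O(d^{2.81})$ arithmetic operations. Run depth first, it stores $O(d^2)$ numbers, and for entries in $\{0,\pm1\}$ these are integers bounded by a polynomial in $d$.

In both of our algorithms, the order in which a round requests its $n$ rows is known when the round begins. We may therefore prepare $d$ rows at a time, using $\lceil n/d\rceil$ products of $d\times d$ matrices (padded with zeros) and $O(dn)$ words. For $n>d$, a round then costs
$$O\big(\lceil n/d\rceil^2d^{2.81}+n^2\big)=O(d^{0.81}n^2).$$

**Theorem 3** *For $n>d$, the trees of Theorems 1 and 2 can be found in $O(d^{1.81}n^2)$ time with $O(dn)$ words.*

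### 2.4 Average Linkage and Sums of Distances

Theorems 3, 4, 6 and 7 of [1] give $O(dn^3)$ time when the dissimilarity of a merge of $A$ and $A'$ is one of the following:

1. the mean distance between $A$ and $A'$;
2. the sum or the mean of the distances within $A\cup A'$;
3. the least sum of distances from a point of $A\cup A'$ to the others;
4. the least sum or mean of $L_1$-distances from a point of $V^d$, or of $\mathbb R^d$, to the points of $A\cup A'$.

They are derived from a second generic algorithm, which is designed to be fast in practice. For the worst case bound it suffices to try all pairs before each merge. The corresponding observation for C-link is already reported in [1, Section 2.3].

Before a merge, compute for each point the sum of its distances within its own cluster, in $O(dn^2)$ time altogether. For a pair $A,A'$, the $|A||A'|$ cross distances give quantity 1. They also give each point's sum of distances within $A\cup A'$, and hence quantities 2 and 3.

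For quantity 4, suppose that $A\cup A'$ has $n_0$ zeros and $n_1$ ones in some coordinate. A center with value $p$ in that coordinate pays $n_0|p|+n_1|1-p|\ge\min(n_0,n_1)$ there, with equality for $p=0$ or $p=1$. So it suffices to count bits, one coordinate at a time.

In every case a pair costs $O(d|A||A'|)$, and all pairs together cost $O(dn^2)$.

**Theorem 4** *For each of the dissimilarities 1–4, a cluster tree of $n$ points of $V^d$ can be found in $O(dn^3)$ time with $O(n)$ words besides the input.*

## 3 Divisive Hierarchical Clustering

A divisive method begins with $P$ and splits clusters until only singletons remain. Maximizing the distance between the parts reduces, as single linkage does, to a minimum spanning tree [7]. We have nothing to add to these cases (Theorems 1, 8 and 10 of [1]), and consider the diameter. A split into two nonempty parts is *optimal* if the larger of their diameters is as small as possible.

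### 3.1 Two-Clustering

Theorem 9 of [1] finds an optimal split in $O(d^2n^2)$ time with a labeled union-find structure. A known fact about maximum spanning trees [4, 8] gives a better bound. We include its proof.

**Lemma 3** *Let $|C|\ge2$. The two colour classes of a maximum spanning tree of $C$ form an optimal split.*

**Proof.** Let $x\ne y$ have the same colour. The tree path from $x$ to $y$ has an even number of edges. Each has length at least $d_H(x,y)$, since otherwise exchanging it for $xy$ would lengthen the tree. Any split either keeps the ends of one of these edges together, or alternates along the path and keeps $x$ and $y$ together. In both cases one part has diameter at least $d_H(x,y)$. □

Prim's algorithm [13] builds this tree by storing, for each outside point, its farthest point in the tree so far. Adding a point costs one row.

**Theorem 5** *An optimal split of $n\ge 2$ points of $V^d$ can be found in $O(dn^2)$ time with $O(n)$ words besides the input.*

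### 3.2 The Divisive Cluster Tree

With stored distances, a tree of optimal splits can be built in $O(n^2\log n)$ time [8]. For linear space, Theorem 11 of [1] shares one sweep through the distances among all splits. Plain recursion seems too slow, because the tree may be deep. However, if an optimal split does not lower the diameter, then every split is optimal, and we may cut the cluster in half.

So, given a cluster $C$ with $|C|\ge2$, compute the split of Lemma 3 and the diameters of $C$ and of both parts. If a part has the same diameter as $C$, use instead any split into parts of sizes $\lfloor|C|/2\rfloor$ and $\lceil|C|/2\rceil$. Then recurse on both parts.

The nonnegative integer $\operatorname{diam}(C)+\lceil\log_2|C|\rceil$ is at most $2d$ at the root, and it drops from each cluster to its children. The tree therefore has depth at most $2d$. Treating $C$ costs $O(d|C|^2)$, and the clusters at one depth are disjoint, so together they cost $O(dn^2)$.

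The clusters can be stored as intervals of one array. Sorting them by decreasing diameter, and by decreasing size in case of ties, orders the splits so that a cluster of largest diameter is always split next.

**Theorem 6** *For any $n$ points of $V^d$, a divisive cluster tree in which every split is optimal can be found in $O(d^2n^2)$ time with $O(n)$ words besides the input.*

## 4 Open Problems

The algorithms of Figures 1 and 2 compute every row $d$ times. This leaves two questions.

- Can either tree be found in $O(dn^2)$ time and linear space?
- For general dissimilarities, where the number of rounds is not small, what is the best trade-off between time and space? For a different linkage, Gowda et al. [6] obtain $O(n^2s)$ time with $O(n^2/s)$ space for every $1\le s\le n$.
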